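\documentclass[leqno,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tL}{\tau_{\rm LMI}}
\newcommand{\tR}{\tau_{\rm RR}}
\newcommand{\tT}{\tau_{\rm TOD}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{A square law for networked control systems with scheduling protocols and communication delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds, plant by plant, the possible improvement of the Linear Matrix Inequality (LMI) conditions of Liu, Fridman and Hetel for Try-Once-Discard (TOD) and Round-Robin (RR) scheduling. Consider a linear time-invariant loop of order $n$ with $N$ sensor nodes, whose network-free closed-loop poles have real parts at most $-\sigma<0$. Let $h$ be at most the inverse of the open-loop spectral radius. Suppose that, without delays, some protocol keeps the solutions uniformly bounded for all sampling intervals in $(0,h]$. The protocol may be any deterministic causal rule that refreshes all the nodes during a burst of samples. We prove that both the TOD and the RR conditions are then feasible, with delays, for all time spans up to $c\sigma h^2/(N^2n^6)$, where $c$ is a (small) absolute constant. The exponent $2$ cannot be lowered, even if all open-loop and closed-loop poles are fixed. Three examples with two states and two nodes show that the square is also present in the true stability margins. It separates RR from all weighted TOD protocols, a weighted TOD protocol from all periodic protocols that serve both nodes, and the delay-free margin of RR from its margin with delays.
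\end{abstract}

\section{Introduction}
In a Networked Control System (NCS) whose sensors share one channel, a scheduling protocol selects the measurement to be sent at each sampling instant. The standard choices are Round-Robin (RR), which serves the nodes cyclically, and Try-Once-Discard (TOD) \cite{Walsh}, which serves the node with the largest error. The basic problem is to find how long the sampling intervals and the delays may be.

Sufficient conditions have been obtained by the hybrid system approach \cite{NT,HTWN}, the discrete-time approach \cite{Donkers} and the time-delay approach \cite{LFH12,LFH}. Later work on the hybrid approach exploits minimal transmission intervals \cite{Heijmans} and admits large delays \cite{YuChen}. Liu, Fridman and Hetel \cite{LFH} derived Linear Matrix Inequalities (LMIs) for Input-to-State Stability (ISS) under delays that may exceed the sampling intervals. Their conditions have three particular features. The TOD weights are decision variables. For two nodes a single set of LMIs covers both protocols. The upper bounds on the sampling intervals and on the delays enter through one number $\tau_M$.

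The conservatism of such conditions is usually judged on benchmarks. For sampled-data systems without scheduling there are necessary and sufficient conditions based on non-quadratic Lyapunov functions \cite{HKPR} (see the survey \cite{survey}), but these do not estimate the loss of a fixed LMI test. The closest quantitative results that we know concern switched linear systems, where an extremal norm \cite{RS} and John's ellipsoid show that quadratic Lyapunov functions overestimate the joint spectral radius by at most $\sqrt n$ \cite{AS,BNT}. This does not answer the question for NCSs. The closed loop under TOD is nonlinear, and a loss of $\sqrt n$ per step gives no information when the steps may be arbitrarily short.

In the present paper we prove a converse to the theorems of \cite{LFH}. Let $\sigma$ be the decay rate of the loop without network and $\rho$ the open-loop spectral radius. Let $\tL$ be the margin certified by \cite{LFH}, and $\tau^0_\Pi$ the true delay-free margin of a protocol $\Pi$. For every linear time-invariant plant and every \emph{refreshing} protocol (Definition \ref{def:refresh}),
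\begin{equation}\label{intro}
\min\{\tau_\Pi^0,\,1/\rho\}\le C\,N n^3\sqrt{\tL/\sigma},
\end{equation}
where $C$ is an absolute constant. Refreshing protocols include all weighted TOD protocols and all periodic protocols that serve every node. Thus, below the time scale $1/\rho$, neither a better analysis nor a better protocol of this class gains more than a square root. To our knowledge, no bound of this kind was known, with any exponent. The main step is to extract a bounded semigroup of \emph{linear} maps from the nonlinear closed loop by interrupting bursts of samples.

We then show that the square root is attained. In Example 1 this happens with all the poles fixed. Examples 2--4 concern the true margins. They show that, whatever the Lyapunov functional, a condition that covers both protocols at once, or that merges sampling intervals and delays into $\tau_M$, loses the full square on some plants.

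Besides extremal norms, we use the known link between Lyapunov-Krasovskii and scaled small-gain conditions \cite{ZKT,Mirkin}, a Markov-type inequality \cite{BE} and a resolvent estimate in the spirit of \cite{DS}. The examples rest on the classical observation that a delay may add damping \cite{Abdallah}. Our constants are far from optimal, so the results concern orders of magnitude and not the numerical values in benchmarks.

{\bf Notation:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, and $|z|_W^2=z^TWz$. We write $\rho(\cdot)$ for the spectral radius and $\conv$ for the convex hull. The symbol $\|\cdot\|_\infty$ stands for the essential supremum of a signal or the $H_\infty$ norm of a transfer matrix. For an initial function, $\|\phi\|_W=\max|\phi|+\|\dot\phi\|_{L_2}$. Constants denoted by $C$ or implied by $O(\cdot)$ are absolute, and $C$ may change from line to line.

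\section{Problem formulation}
\subsection{The NCS model}
Consider the closed loop of \cite{LFH} with $N\ge2$ nodes and known constant matrices:
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+\sum_{i=1}^NB_i\hat y_i^k+D\omega(t),\quad t\in[t_k,t_{k+1}),\qquad y_i=C_ix,
\end{equation}
where $x(t)\in\R^n$. At the sampling instant $s_k$ the protocol selects a node $i_k$. Then $\hat y_{i_k}^k=y_{i_k}(s_k)$ and $\hat y_i^k=\hat y_i^{k-1}$ for $i\ne i_k$, with $\hat y^{-1}=0$. The packet is delivered at $t_k$. Both static and dynamic output feedback lead to \eqref{sys}. Denote
$$F_i=B_iC_i,\qquad A_1=\sum_{i=1}^NF_i,\qquad A_c=A+A_1,\qquad \rho=\rho(A),$$
with $1/\rho=\infty$ if $\rho=0$. We assume that $A_c$ is Hurwitz and denote by $-\sigma$ the largest real part of its eigenvalues.

A \emph{timing} of class $\T(\tau)$ is a pair of sequences with
\begin{equation}\label{timing}
0=s_0<s_1<\cdots\to\infty,\qquad s_k\le t_k<t_{k+1}\le s_k+\tau .
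\end{equation}
This is the class of \cite{LFH} with $\tau_M=\tau$ and with the lower delay bound $\eta_m=0$. It contains the classes with $\eta_m>0$, and it allows delays longer than the sampling intervals. Its delay-free part ($t_k=s_k$) is denoted by $\T_0(\tau)$. As in \cite{LFH}, the sampling intervals have no positive lower bound.

\subsection{Scheduling protocols and stability margins}
A \emph{protocol} is a deterministic rule that selects $i_k$ from $s_0,\dots,s_k$ and the history of the loop up to $s_k$. It may use the plant model and the full state.

\begin{defi}\label{def:refresh}
A protocol is refreshing if there exist an integer $L\ge1$ and $\kappa\ge0$ such that along all solutions
\begin{equation}\label{refresh}
|\hat y^k-y(s_k)|\le\kappa\max_{k-L<j\le k}|y(s_j)-y(s_k)|,\qquad k\ge L-1 .
\end{equation}
\end{defi}
The constants in Section \ref{sec:conv} will not depend on $L$ and $\kappa$.

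\subsubsection*{TOD protocols}
A weighted TOD protocol with weights $Q_i>0$ selects an index that maximizes $|\hat y_i^{k-1}-y_i(s_k)|_{Q_i}$, with some rule for ties. It is refreshing with $L=N$. Indeed, let $r$ be the largest weighted distance between two values of one output $y_i$ at $N$ consecutive sampling instants. If all the nodes are served at these instants, the final weighted errors are at most $r$. Otherwise some node is served twice. Just before its second service its error, and hence every error, is at most $r$. So the final errors are at most $2r$.

\subsubsection*{Periodic protocols}
By a periodic protocol we mean a fixed sequence $i_{k+L}=i_k$ in which every node occurs. It satisfies \eqref{refresh} with $\kappa=\sqrt N$. RR is the case $L=N$.

\begin{defi}
For a protocol $\Pi$, the margin $\tau_\Pi$ is the supremum of $\tau$ such that \eqref{sys} is $x$-ISS on $\T(\tau)$, that is,
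$$|x(t)|\le Me^{-\lambda(t-t_0)}\|x_{t_0}\|_W+M\|\omega\|_\infty,\qquad t\ge t_0,$$
where $x_{t_0}$ is the initial function and $M,\lambda>0$ do not depend on the solution or the timing. The delay-free margin $\tau^0_\Pi$ is the supremum of $\tau$ such that \eqref{sys} is uniformly bounded on $\T_0(\tau)$, that is, $|x(t)|\le M|x(0)|$ for $\omega=0$ with one constant $M$.
\end{defi}
Clearly $\tau_\Pi\le\tau_\Pi^0$. We write $\tT$ for the supremum of $\tau_\Pi$ over all weighted TOD protocols.

\subsection{The LMI conditions}
We recall the conditions of \cite{LFH} with zero decay rate, written as quadratic forms. Let $0\le\eta_m<\tau_M$ and $d=\tau_M-\eta_m$. The variables are a scalar $b>0$, positive definite matrices $P,S_0,S_1,R_0,R_1,Q_i,U_i,G_i$, and a matrix $S_{12}$ with
$\Phi=\left[\begin{smallmatrix}R_1&S_{12}\\S_{12}^T&R_1\end{smallmatrix}\right]\ge0$. For each $i=1,\dots,N$ the form
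\begin{equation}\label{LMI}
\begin{aligned}
\mathcal L_i={}&2x^TPv+|v|_H^2+|x|^2_{S_0}-|x_1|^2_{S_0}+|x_1|^2_{S_1}-|x_3|^2_{S_1}-|x-x_1|^2_{R_0}\\
&-|\col\{x_1-x_2,x_2-x_3\}|_\Phi^2-\frac1d\sum_{j\ne i}|e_j|^2_{U_j}-b|\omega|^2
\end{aligned}
\end{equation}
must be negative definite in $x,x_1,x_2,x_3,(e_j)_{j\ne i},\omega$, where
$$v=Ax+A_1x_2+\sum_{j\ne i}B_je_j+D\omega,\qquad H=\eta_m^2R_0+d^2R_1+d\sum_{l=1}^NC_l^TG_lC_l .$$
In addition, the \emph{TOD test} requires
\begin{equation}\label{TODtest}
\begin{bmatrix}U_i-\frac1{N-1}Q_i&Q_i\\Q_i&Q_i-G_i\end{bmatrix}<0,\qquad i=1,\dots,N,
\end{equation}
whereas the \emph{RR test} requires $G_i=(N-1)Q_i=(N-1)^2U_i$.

By Theorems 3.2 and 5.2 of \cite{LFH}, feasibility with $\eta_m=0$ implies $\tT\ge\tau_M$ and $\tR\ge\tau_M$, respectively. (For RR and $N>2$ the estimate there starts at $t_{N-1}\le N\tau_M$, and Gronwall's inequality covers the initial interval.) For $N=2$ the RR test also covers TOD. Let $\tL$ be the supremum of $\tau_M$ for which at least one of the tests is feasible with $\eta_m=0$.

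Our objective is to compare $\tL$, $\tR$, $\tT$ and $\tau^0_\Pi$ for one and the same plant. Section \ref{sec:conv} gives the general bound. Section \ref{sec:planar} prepares the examples of Section \ref{sec:ex}, which show that its exponent is sharp.

\section{A converse theorem: general $N$}\label{sec:conv}
Denote
$$\Gamma(a)=\int_0^ae^{As}ds,\qquad E(a)=I+\Gamma(a)A_c,\qquad Z_i(a,a')=\tfrac12\Gamma(a')F_i\Gamma(a)A_c .$$
If $\omega=0$ and the value $\hat y=\col\{C_1x,\dots,C_Nx\}$ is held for a time $a$, the state moves from $x$ to $E(a)x$. The matrices $Z_i$ are not transition matrices of the loop. Nevertheless, their products are bounded as well.

\begin{lem}\label{lem:burst}
Let \eqref{sys} be uniformly bounded on $\T_0(h)$ under a refreshing protocol. Then, after a linear change of the state coordinates,
\begin{equation}\label{john}
\|e^{A_ct}\|\le\sqrt n,\qquad \|Z_i(a,a')\|\le\sqrt n
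\end{equation}
for all $t\ge0$, $a,a'\in[0,h/2]$ and $i=1,\dots,N$.
\end{lem}

\begin{proof}
Let $M$ be the constant of uniform boundedness. Let $\mathcal W$ be the family of all $E(a)$ and $Z_i(a,a')$ with $a,a'\in(0,h/2]$. We first show that
\begin{equation}\label{prod}
|W_m\cdots W_1x_0|\le M|x_0|,\qquad W_1,\dots,W_m\in\mathcal W,\quad x_0\in\R^n .
\end{equation}
Fix these data and $\eps\in(0,h)$. We describe delay-free timings by their successive sampling intervals, writing $[\eps]^j$ for $j$ intervals of length $\eps$. Consider all the timings that start with $[\eps]^{L-1}$ and continue with $m$ blocks. If $W_l=E(a)$, the $l$-th block is $(a,[\eps]^{L-1})$. If $W_l=Z_i(a,a')$, it is any one of the $L+1$ blocks
$$(a+a',[\eps]^{L-1})\quad(j=0),\qquad (a,[\eps]^{j-1},a',[\eps]^{L-1})\quad(j=1,\dots,L).$$
These finitely many timings extend to elements of $\T_0(h)$. Run the loop from $x_0$ along each of them.

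Only finitely many decisions are involved, so there is a sequence $\eps\to0$ along which none of them changes. With the decisions fixed, the values of $x$ and $\hat y$ at the sampling instants converge as $\eps\to0$. By \eqref{refresh}, the limits satisfy $\hat y=y$ after the initial burst and at the end of every block. Let $X_l$ be the set of limit states after $l$ blocks. Then $X_0=\{x_0\}$, and $|x|\le M|x_0|$ on $X_m$.

We claim that $W_lx\in\conv(X_l\cup-X_l)$ for $x\in X_{l-1}$. If $W_l=E(a)$, then $W_lx\in X_l$. Let $W_l=Z_i(a,a')$ and fix earlier blocks that lead to $x$. Let $\mathcal S_j$ be the set of nodes served at the first $j$ sampling instants of the $j$-th alternative. For $j\ge1$, the alternatives $j$ and $j+1$ coincide up to the $j$-th of these instants. By causality,
$$\emptyset=\mathcal S_0\subseteq\mathcal S_1\subseteq\dots\subseteq\mathcal S_L,$$
and each step adds at most one node. In the limit, serving node $r$ at time $a$ adds the constant input $F_r\Gamma(a)A_cx$ during the remaining time $a'$. So the $j$-th alternative ends at
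$$x^{(j)}=E(a+a')x+2\sum_{r\in\mathcal S_j}Z_r(a,a')x\in X_l .$$
If $i\in\mathcal S_L$, then $W_lx=\frac12(x^{(j)}-x^{(j-1)})$ for some $j$. If $i\notin\mathcal S_L$, then \eqref{refresh}, applied to the first $L$ instants of the $L$-th alternative, gives $C_ix=C_iE(a)x$. Hence $W_lx=0$. This proves the claim.

Since $W_l$ is linear, it maps $\conv(X_{l-1}\cup-X_{l-1})$ into $\conv(X_l\cup-X_l)$. Induction yields \eqref{prod}.

Following \cite{RS}, let $\nu(x)$ be the supremum of $|Wx|$ over all finite products $W$ of elements of $\mathcal W$, including $I$. This is a norm in which all the elements of $\mathcal W$ are non-expansive. So is $e^{A_ct}=\lim_{m\to\infty}E(t/m)^m$. By John's theorem there are coordinates in which $|x|\le\nu(x)\le\sqrt n|x|$, and \eqref{john} follows.
\end{proof}

The next two estimates are of known types \cite{BE,DS}. What matters here is that they involve the eigenvalues of $A$ and $A_c$ and not the norms of these matrices (see Appendix A for the proof).

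\begin{lem}\label{lem:est}
(i) If $\ell>0$ and $\ell\rho\le1$, then for all $p,q\in\R^n$
$$|p^Tq|\le\frac{576\,n^2}{\ell}\max_{0\le a\le\ell}|p^T\Gamma(a)q| .$$
(ii) If $\|e^{A_ct}\|\le\mu$ for $t\ge0$, then $\|(sI-A_c)^{-1}\|_\infty\le2en\mu/\sigma$.
\end{lem}

We also need the small-gain interpretation of the tests, in the manner of \cite{ZKT,Mirkin} (see Appendix B for the proof).

\begin{lem}\label{lem:sg}
(i) If $\|sF_i(sI-A_c)^{-1}\|_\infty<g$ for all $i$, then both tests are feasible for all $0\le\eta_m<\tau_M\le1/(5N^2g)$.

(ii) For every $\xi\in\R$ and every $\tau_M$ for which one of the tests is feasible with $\eta_m=0$, we have $\tau_M\,\rho\big(\xi(\ii\xi I-A_c)^{-1}F_1\big)\le1$.
\end{lem}

\begin{thm}\label{thm:main}
Given $h>0$ with $h\rho\le1$, assume that \eqref{sys} is uniformly bounded on $\T_0(h)$ under some refreshing protocol. Then both the TOD test and the RR test are feasible whenever
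$$0\le\eta_m<\tau_M\le\frac{c\,\sigma h^2}{N^2n^6},\qquad c=10^{-9}.$$
\end{thm}

\begin{proof}
Feasibility does not depend on the state coordinates, so we use those of Lemma \ref{lem:burst}. For unit vectors $p,q$ and $a,a'\in[0,h/2]$,
$$|p^T\Gamma(a')F_i\Gamma(a)A_cq|\le2\sqrt n .$$
Apply Lemma \ref{lem:est}(i) with $\ell=h/2$, first in $a'$ and then in $a$. This gives
$$\|F_iA_c\|\le2\cdot1152^2\,n^{9/2}h^{-2}.$$
By Lemma \ref{lem:est}(ii), both $\|A_c^{-1}\|$ and $\|(sI-A_c)^{-1}\|_\infty$ are at most $2en^{3/2}/\sigma$. Since
$$sF_i(sI-A_c)^{-1}=F_iA_c\big[A_c^{-1}+(sI-A_c)^{-1}\big]$$
and $8e\cdot1152^2<3\cdot10^7$, Lemma \ref{lem:sg}(i) applies with $g=3\cdot10^7n^6/(\sigma h^2)$.
\end{proof}

Combining Theorem \ref{thm:main} with the theorems of \cite{LFH}, we arrive at the following result, which contains \eqref{intro}.

\begin{cor}\label{cor}
For every refreshing protocol $\Pi$,
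\begin{equation}\label{square}
\min\{\tL,\ \tR,\ \tT\}\ \ge\ \frac{c\,\sigma}{N^2n^6}\,\min\{\tau^0_\Pi,\,1/\rho\}^2 .
\end{equation}
\end{cor}
In particular, \eqref{square} bounds the true margin of optimally weighted TOD in terms of that of RR, and conversely. It also turns robustness to variable sampling into robustness to variable delays.

\begin{rk}
Neither assumption of Theorem \ref{thm:main} can be omitted. Let $n=1$, $C_i=1$ and $\beta>1$. In both of the following cases $A_c=-1$.

If $N=2$, $A=-\beta$, $B_1=\beta-1$ and $B_2=0$, then $\tR=\infty$ by Halanay's inequality. Lemma \ref{lem:sg}(ii) with $\xi\to\infty$ gives $\tL\le1/(\beta-1)$. So the restriction on $h\rho$ is needed.

If $N=3$, $A=-1$, $B_1=-B_2=\beta$ and $B_3=0$, then $\tL\le1/\beta$. The non-refreshing protocol that serves only node $3$ has an infinite margin.
\end{rk}

\section{Network-induced damping: $N=2$}\label{sec:planar}
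Three of our examples have $n=N=2$, $D=I$ and
\begin{equation}\label{family}
A_c=J-\sigma I,\qquad F_i=-JK_i,\qquad A=A_c-F_1-F_2,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\end{equation}
where $K_1,K_2$ are fixed, $\|K_i\|\le2$ and $\|K_1+K_2\|\le2$. Throughout this section $h$ and $\sigma$ are below sufficiently small absolute constants. In particular, $\rho\le4$.

Let $\theta_i(t)$ be the age of the sample of node $i$ that is in use at time $t$, and let $\hat x_i(t)=x(t-\theta_i(t))$. Before the first delivery from node $i$ we put $\theta_i=\infty$ and $\hat x_i=0$. The closed loop is
\begin{equation}\label{planar}
\dot x=(J-\sigma I)x-\sum_{i=1}^2JK_i(\hat x_i-x)+\omega .
\end{equation}
With the unit vector $u=Jx/|x|$ we have
\begin{equation}\label{log}
\frac d{dt}\ln|x|=-\sigma+\sum_{i=1}^2\frac{u^TK_i(\hat x_i-x)}{|x|}+\frac{x^T\omega}{|x|^2}.
\end{equation}
We will see that $\hat x_i-x$ is close to $-\theta_iJx$, so that the network adds the damping
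$$\varphi=\theta_1\,u^TK_1u+\theta_2\,u^TK_2u .$$

In the next two lemmas the timing belongs to $\T(h)$. The protocol is either RR or, in the case $C_1=C_2=I$, TOD with $Q_1=I$ and $Q_2=I/256$. Call a time $t\ge2$ \emph{regular} if
$$x(t)\ne0,\qquad \max_{[t-1,t]}|x|\le3|x(t)|,\qquad \|\omega\|_\infty\le\sigma|x(t)|/2 .$$

\begin{lem}\label{lem:reg}
There exist an absolute constant $c_1\ge2$ and $\epsilon=O(h+\sigma)$ such that at every regular time $\theta_i(t)\le c_1h$ and
\begin{equation}\label{incr}
|x(t)-x(t-r)-rJx(t)|\le\epsilon r|x(t)|,\qquad0\le r\le c_1h .
\end{equation}
\end{lem}

\begin{proof}
For $s\ge1$, the error $|\hat x_i(s)-x(s)|$ is at most $C$ times the oscillation of $x$ on $[s-2h,s]$. For RR this holds because $\theta_i\le2h$, and for TOD it follows from \eqref{refresh} with $L=2$. Hence \eqref{planar} gives $|\dot x|\le C|x(t)|$ on $[t-3/4,t]$. Using the error bound again, we find for $s\in[t-1/2,t]$
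\begin{equation}\label{speed}
|\hat x_i(s)-x(s)|\le c_2h|x(t)|,\qquad|\dot x(s)-Jx(t)|\le c_2(h+\sigma+t-s)|x(t)|
\end{equation}
with an absolute constant $c_2$. Put $c_1=4c_2+2$. The second inequality implies \eqref{incr}.

Suppose that $\theta_i(t)>c_1h$. Since delays are at most $h$, we have $\hat x_i(t')=\hat x_i(t)$ for $t'=t-(c_1-1)h$. By \eqref{speed}, $|x(t)-x(t')|\le2c_2h|x(t)|$. For $\epsilon\le1/2$ this contradicts \eqref{incr}.
\end{proof}

\begin{lem}\label{lem:iss}
Let $c_0>0$ be an absolute constant such that
\begin{equation}\label{damp}
\int_{T_1}^{T_2}\varphi\,dt\ge c_0\int_{T_1}^{T_2}(\theta_1+\theta_2)\,dt-O(h^2)
\end{equation}
on every interval of regular times, for all timings in $\T(h)$ (in $\T_0(h)$). Then the loop is $x$-ISS on $\T(h)$ (on $\T_0(h)$). No relation between $h$ and $\sigma$ is required.
\end{lem}

\begin{proof}
By Gronwall's inequality, $|x|\le C(\|x_{t_0}\|_W+\|\omega\|_\infty)$ on $[0,2]$. Take any $M_1>e\max_{[0,2]}|x|$ and put
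$$m(t)=M_1e^{-\sigma t/2}+2\|\omega\|_\infty/\sigma .$$
It suffices to show that $|x|<2m$ at all times. If not, let $T_2$ be the first time with $|x|=2m$, and let $T_1>2$ be the last earlier time with $|x|=m$. All times in $[T_1,T_2]$ are regular. By \eqref{log} and \eqref{incr}, on this interval
$$\frac d{dt}\ln|x|\le-\frac\sigma2-\varphi+2\epsilon(\theta_1+\theta_2).$$
For $2\epsilon\le c_0$, \eqref{damp} shows that the increment of $\ln|x|$ is at most $-\sigma(T_2-T_1)/2+O(h^2)$. By the choice of $T_1$ and $T_2$, it is at least $\ln2-\sigma(T_2-T_1)/2$. This is impossible for small $h$.
\end{proof}

To verify \eqref{damp} we use three elementary inequalities. Denote
$$a_k=t_{k+1}-t_k,\qquad\delta_k=s_k-s_{k-1},\qquad\theta(t)=t-s_k=\min_i\theta_i(t),\quad t\in[t_k,t_{k+1}).$$
Let $g_{i,k}$ be the time to $s_k$ from the last earlier sampling of node $i$. Integrals are taken over an interval $[T_1,T_2]$ of regular times, and sums over those $k$ for which $[t_k,t_{k+1}]\subset[T_1+2c_1h,T_2]$. The latter intervals cover $[T_1,T_2]$ up to a set of length $O(h)$, which contributes $O(h^2)$ to the integrals of $\theta_i$ and $\varphi$. We have
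\begin{equation}\label{areas}
\sum a_k^2\le2\int\theta,\qquad\sum\delta_k^2\le2\int\theta,\qquad\sum_{i_k=2}g_{2,k}^2\le2\int\theta_2 .
\end{equation}
Indeed, $\theta(t)\ge t-t_k$ on $[t_k,t_{k+1})$. Since a packet is not delivered before it is sampled, $\theta(t)\ge t-s_{k-1}$ on $[s_{k-1},s_k)$, and $\theta_i(t)\ge t-s_k+g_{i,k}$ on $[s_k-g_{i,k},s_k)$. The last bound and Lemma \ref{lem:reg} give $g_{i,k}\le c_1h$, so all these intervals lie in $[T_1,T_2]$. In each of the three sums the corresponding intervals are disjoint, and integration gives \eqref{areas}.

For the upper bounds on the margins it is convenient to use \emph{degenerate} timings, in which the strict inequalities of \eqref{timing} may be equalities. Coinciding samples are processed in the order of their indices. Under TOD, two coinciding undelayed samples (a \emph{double sample}) reset both errors to zero, however ties are broken. Both ages may then be taken to be zero.

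\begin{lem}\label{lem:grow}
Let $\sigma\le h$, $\omega=0$ and $x(0)\ne0$.

(i) As long as $x$ satisfies \eqref{planar} with $0\le\theta_i(t)\le\min\{t,11h\}$,
\begin{equation}\label{grow}
\dot x=Jx+O(h)|x|,\qquad\frac d{dt}\ln|x|=-\sigma-\varphi+O(h^2).
\end{equation}

(ii) Let $\Pi$ be a periodic or a weighted TOD protocol. Suppose that a degenerate timing with $\tau=h$ and $t_0=0$ generates one and the same unbounded solution for all ways of breaking ties. Then $\tau_\Pi\le h$. If this timing is delay-free, then $\tau_\Pi^0\le h$.
\end{lem}

\begin{proof}
(i) As long as $|x(s)|\le2|x(t)|$ for $\max\{0,t-11h\}\le s\le t$, we have $|\dot x|\le C|x|$. Hence the stronger bound $|x(s)|\le e^{11Ch}|x(t)|$ holds, and by continuity it persists. It follows that $\hat x_i-x=O(h)|x|$, which gives the first relation. Integrating it, we obtain $\hat x_i-x=-\theta_iJx+O(h^2)|x|$. The second relation follows from \eqref{log}.

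(ii) Fix $M$ and a time $T$ with $|x(T)|>M|x(0)|$. Replace $s_k,t_k$ by $s_k+k\eps$, $t_k+k\eps$. The new timing is in $\T(h+\eps)$, and it is delay-free if the old one is. Along some sequence $\eps\to0$ the decisions up to time $T$ do not change, and the solutions converge on $[0,T]$. The limit obeys the protocol with some choice of ties, so it equals $x$. Thus the bound with the constant $M$ fails for arbitrarily small $\eps$, and $M$ was arbitrary.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Example 1: fixed poles}
Let $n=N=2$, $D=C_1=C_2=I$, $\beta\ge3$ and
$$A=\begin{bmatrix}0&-\beta\\0&0\end{bmatrix},\qquad A_c=\begin{bmatrix}-1&-1\\1&0\end{bmatrix},\qquad B_1=A_c-A,\qquad B_2=0 .$$
The poles do not depend on $\beta$. We have $\rho=0$ and $\sigma=1/2$.

\begin{thm}\label{thm:ex1}
For this plant $\tL\le2/(\beta-2)$, whereas $\tR\ge c_3/\sqrt\beta$ with an absolute constant $c_3>0$. Hence the exponent $2$ in Theorem \ref{thm:main} cannot be lowered.
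\end{thm}

\begin{proof}
A direct computation gives $\tr[(\ii I-A_c)^{-1}F_1]=-1-\ii(\beta-2)$. The spectral radius of this matrix is therefore at least $(\beta-2)/2$, and Lemma \ref{lem:sg}(ii) yields the first bound.

Let $h=\eps/\sqrt\beta$ with a small absolute $\eps$, and let $\mu=1+\beta h$, so that $\mu h\le2\eps$. Under RR on $\T(h/2)$ the age $\theta_1$ of node $1$ is at most $h$ for $t\ge t_1$. With $x=\col\{p,q\}$ and $x(t-\theta_1)=\col\{\hat p,\hat q\}$ the loop is
$$\dot p=-\hat p-q-(\beta-1)(q-\hat q)+\omega_1,\qquad\dot q=\hat p+\omega_2 .$$
For $t\ge3h$ denote
$$m=1+(\beta-1)\theta_1\in[1,\mu],\qquad\Delta=\|\omega\|_\infty,\qquad\mathcal I=\int_{t-2h}^t\dot p^2ds .$$
For $s\in[t-h,t]$ we have $|\hat p(s)-p(t)|\le\sqrt{2h\mathcal I}$. Since $q-\hat q=\int_{t-\theta_1}^t(\hat p+\omega_2)ds$, we obtain
$$\dot p=-m(p+r_1)-q,\qquad\dot q=p+r_2,\qquad|r_1|,|r_2|\le\sqrt{2h\mathcal I}+\Delta .$$
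Let $V_0=p^2+q^2+pq/(2\mu)$ and $Y=mp^2+q^2/(4\mu)$. The part of $\dot V_0$ that does not contain $r_1,r_2$ is
$$-2mp^2+\frac{p^2-mpq-q^2}{2\mu}\le-Y,$$
and the remaining part is at most $C\sqrt{\mu Y}(|r_1|+|r_2|)$. So, with an absolute constant $c_4$,
$$\dot V_0\le-Y/2+c_4\mu(h\mathcal I+\Delta^2),\qquad\dot p^2\le c_4\mu Y+c_4\mu^2(h\mathcal I+\Delta^2).$$
Consider the functional
$$V=V_0+(c_4+2)\mu h\int_{t-2h}^t(s-t+2h)\dot p^2(s)ds .$$
The derivative of the integral is $2h\dot p^2(t)-\mathcal I$. Hence
$$\dot V\le-Y/2-2\mu h\mathcal I+O(\mu^2h^2)(Y+\mu h\mathcal I)+C\mu\Delta^2 .$$
For small $\eps$ this gives $\dot V\le-Y/4-\mu h\mathcal I+C\mu\Delta^2\le-\lambda V+C\mu\Delta^2$ with some $\lambda>0$ independent of the timing. Gronwall's inequality covers $[t_0,3h]$. Thus the loop is $x$-ISS on $\T(h/2)$.
\end{proof}

In the remaining examples the plant is \eqref{family}. The symbols $h_0,\sigma_0,\Lambda$ denote suitable positive absolute constants, and the statements hold for all $0<\sigma\le\sigma_0$.

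\subsection{Example 2: RR against all weighted TOD protocols}
Let the two nodes measure the two coordinates of $x$:
$$C_1=[1\ \ 0],\qquad C_2=[0\ \ 1],\qquad B_1=-J\begin{bmatrix}1\\-4/3\end{bmatrix},\qquad B_2=-J\begin{bmatrix}4/3\\1\end{bmatrix}.$$
Then $K_i=JB_iC_i$ and
\begin{equation}\label{forms}
u^TK_1u=u_1^2-\tfrac43u_1u_2,\qquad u^TK_2u=u_2^2+\tfrac43u_1u_2 .
\end{equation}

\begin{thm}\label{thm:ex2}
For this plant $\tR\ge h_0$, whereas $\tau_\Pi^0\le\Lambda\sigma$ for every weighted TOD protocol $\Pi$.
\end{thm}

\begin{proof}
On the unit circle the forms \eqref{forms} add up to $1$, and each is at least $-1/3$. Under RR the two ages on $[t_k,t_{k+1})$ are $\theta$ and $\theta+\delta_k$, so $\varphi\ge\theta-\delta_k/3$. By \eqref{areas}, $\sum a_k\delta_k\le2\int\theta$. Therefore
$$\int\varphi\ge\frac13\int\theta-O(h^2),\qquad\int(\theta_1+\theta_2)\le4\int\theta+O(h^2),$$
and Lemma \ref{lem:iss} applies with $c_0=1/12$.

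Consider now TOD. The rotation $u\mapsto Ju$ interchanges the forms \eqref{forms}, and also $|u_1|$ and $|u_2|$. So it suffices to treat $Q_1\ge Q_2$. Let $\mathcal A$ be the arc of unit vectors with
$$u_1>0,\qquad u_2=-ru_1,\qquad0.09\le r\le0.095,$$
and let $|\mathcal A|$ be its length. Let $h\ge\sigma$. We build a degenerate delay-free timing that starts with a double sample. After each double sample we proceed as follows.
\begin{itemize}
\item If $u\notin\mathcal A$, wait for a time $h^2$ and take a double sample.
\item If $u\in\mathcal A$, take single samples after the times $h,2h,\dots,10h$ and a double sample after the time $11h$.
\end{itemize}
The ages are at most $11h$, so \eqref{grow} holds. In the first case $\varphi=O(h^2)$.

In the second case node $1$ wins all ten single samples. Indeed, if it has won those before the $j$-th one, the errors of the two nodes are then $h|x|(u_1+O(h))$ and $jh|x|(ru_1+O(h))$, where $jr\le0.95$. Thus the mean ages over this block are $h/2$ and $11h/2$. The mean of $\varphi$ is
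$$\frac h2u_1^2\Big(1-\frac{40}3r+11r^2\Big)+O(h^2)\le-\frac h{20}+O(h^2).$$

By \eqref{grow}, $u$ turns with angular speed $1+O(h)$. A revolution takes the time $2\pi+O(h)$, of which $|\mathcal A|+O(h)$ is spent in blocks of the second kind. In each revolution $\ln|x|$ therefore increases by at least
$$|\mathcal A|h/20-2\pi\sigma-O(h^2).$$
This is positive for $h=\Lambda\sigma$ with a fixed $\Lambda>40\pi/|\mathcal A|$ and small $\sigma$. None of these estimates depends on the weights. Lemma \ref{lem:grow}(ii) completes the proof.
\end{proof}

\subsection{Example 3: TOD against all periodic protocols}
Let both nodes measure the state:
\begin{equation}\label{plant3}
C_1=C_2=I,\qquad K_1=-\chi I,\qquad K_2=I,\qquad\text{so that}\quad\varphi=\theta_2-\chi\theta_1 .
\end{equation}

\begin{thm}\label{thm:ex3}
Let $\chi=2/3$. Then $\tT\ge h_0$, whereas $\tau^0_\Pi\le\Lambda\sigma$ for every periodic protocol $\Pi$.
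\end{thm}

\begin{proof}
Take $Q_1=I$ and $Q_2=I/256$. If $i_k=1$, then $\theta_1\le\theta_2$ on $[t_k,t_{k+1})$. If $i_k=2$, then $\theta_1=\theta_2+g_{1,k}$ there, and the TOD rule gives
$$|x(s_k)-x(s_k-g_{1,k})|\le\tfrac1{16}|x(s_k)-x(s_k-g_{2,k})| .$$
For the indices in \eqref{areas} the time $s_k$ is regular. So \eqref{incr} with $\epsilon\le1/3$ yields $g_{1,k}\le g_{2,k}/8$. By \eqref{areas},
$$\sum_{i_k=2}a_kg_{1,k}\le\frac1{16}\sum_{i_k=2}(a_k^2+g_{2,k}^2)\le\frac14\int\theta_2 .$$
Hence $\int\theta_1\le\frac54\int\theta_2+O(h^2)$ and $\int\varphi\ge\frac16\int\theta_2-O(h^2)$. Lemma \ref{lem:iss} applies with $c_0=2/27$.

Given a periodic protocol, use the following degenerate delay-free timing. At each time $2jh$ take a burst of samples that serves both nodes and stops just before a turn of node $2$. At each time $(2j+1)h$ take one sample. The mean ages are $h$ for node $1$ and $h/2$ for node $2$, so the mean of $\varphi$ is $-h/6$. For $h=7\sigma$ the solution is unbounded by \eqref{grow}, and Lemma \ref{lem:grow}(ii) applies.
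\end{proof}

\subsection{Example 4: sampling intervals against delays}
\begin{thm}\label{thm:ex4}
For the plant \eqref{plant3} with $\chi=2/5$ we have $\tR^0\ge h_0$, whereas $\tR\le\Lambda\sigma$.
\end{thm}

\begin{proof}
Without delays, one cycle of node $1$ contributes $(a_k+a_{k+1})^2/2\le a_k^2+a_{k+1}^2$ to $\int\theta_1$. By \eqref{areas}, $\int\theta_1\le2\int\theta_2+O(h^2)$. Thus $\int\varphi\ge\frac15\int\theta_2-O(h^2)$, and Lemma \ref{lem:iss} applies on $\T_0(h)$ with $c_0=1/15$.

With delays, start with two or three undelayed samples at time $0$, so that node $2$ is the next to be served. At each time $jh$, $j\ge0$, sample node $2$ and then node $1$. Deliver the first packet at $jh$ and the second one at $(j+1)h$. This degenerate timing preserves the order of the packets and has $\tau=h$. After the first period the mean ages are $3h/2$ for node $1$ and $h/2$ for node $2$, so the mean of $\varphi$ is $-h/10$. Lemma \ref{lem:grow} with $h=11\sigma$ completes the proof.
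\end{proof}

\begin{rk}
In each of Examples 2--4 we have $\rho\le4$, and the larger margin is at least $h_0$. By \eqref{square}, the smaller margin ($\tT$ in Example 2 and $\tR$ in Examples 3 and 4) is at least a constant times $\sigma$. Hence \eqref{square} is attained up to an absolute constant. In time units where $\sigma=1$, the larger margin is at least of order $h$ and the smaller one is of order $h^2$, with $h\to0$.

These statements concern the true margins. Any sufficient condition that, like the RR test for $N=2$, certifies both RR and a weighted TOD protocol loses the square in Examples 2 and 3. Any condition for RR that covers the whole class $\T(\tau_M)$ loses it in Example 4 when applied to a delay-free network.
\end{rk}

\section{Conclusions}
A converse theorem has been proved for the time-delay LMI conditions of \cite{LFH}. For a linear time-invariant plant, and below the fastest open-loop time scale, the true margin of any refreshing protocol is at most of the order of $\sqrt{\tL/\sigma}$, with a factor polynomial in $n$ and $N$. The exponent is sharp. The same exponent describes the largest gaps between RR and optimally weighted TOD, in both directions, and between sampling and delay margins.

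We have not determined the optimal dependence on $n$ and $N$. The converse theorem does not cover polytopic uncertainties, or loops that are only known to be stable when the sampling intervals or the delays are bounded away from zero.

\appendix
\section{Proof of Lemma \ref{lem:est}}
\begin{proof}
(i) By a change of the time scale, let $\ell=1$. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ then lie in the closed unit disc. Put $f(a)=p^T\Gamma(a)q$, so that $f^{(k+1)}(0)=p^TA^kq$, and put $m=\max_{0\le k<n}|p^TA^kq|$. By Newton's interpolation formula and the Cayley-Hamilton theorem,
$$A^k=\sum_{j=0}^{n-1}c_{kj}\prod_{l=1}^j(A-\lambda_lI),$$
where $c_{kj}$ is the divided difference of $z^k$ at $\lambda_1,\dots,\lambda_{j+1}$. It is a sum of $\binom kj$ monomials in these eigenvalues, so $|c_{kj}|\le\binom kj$. Hence
$$|p^TA^kq|\le m\sum_j\binom kj2^j\le3^km .$$
Let $f_r$ be the Taylor polynomial of $f$ of degree $r=12n$, and let $\|\cdot\|_\infty$ be taken on $[0,1]$. Then $\|f-f_r\|_\infty\le2m\,3^r/(r+1)!$.

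Markov's inequality states that $\|\psi'\|_\infty\le2r^2\|\psi\|_\infty$ for polynomials $\psi$ of degree at most $r$. Applying it at most $n$ times, we get $m\le(2r^2)^n\|f_r\|_\infty$. Since $r!\ge(r/e)^r$ and $288(e/4)^{12}<3$,
$$\|f-f_r\|_\infty\le\tfrac2{13}(3n^{-10})^n\|f_r\|_\infty\le\tfrac12\|f_r\|_\infty .$$
Thus $\|f_r\|_\infty\le2\|f\|_\infty$ and $|p^Tq|=|f_r'(0)|\le4r^2\|f\|_\infty=576n^2\|f\|_\infty$.

(ii) Let now $\lambda_j$ be the eigenvalues of $A_c$, and let $\delta=\sigma/(2n)$. For complex unit vectors $p,q$ put $f(s)=p^*(sI-A_c)^{-1}q$. The Laplace representation gives $|f|\le\mu/\delta$ on the line $\mathrm{Re}\,s=\delta$. The rational function
$$f(s)\prod_{j=1}^n\frac{s-\lambda_j}{s-2\delta+\bar\lambda_j}$$
has no poles in $\mathrm{Re}\,s\le\delta$, vanishes at infinity, and has modulus $|f|$ on that line. By the maximum principle, for real $\xi$
$$|f(\ii\xi)|\le\frac\mu\delta\prod_{j=1}^n\frac{|\ii\xi+\bar\lambda_j|+2\delta}{|\ii\xi-\lambda_j|}\le\frac\mu\delta\Big(1+\frac1n\Big)^n\le\frac{2en\mu}\sigma,$$
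because $|\ii\xi+\bar\lambda_j|=|\ii\xi-\lambda_j|\ge\sigma$.
\end{proof}

\section{Proof of Lemma \ref{lem:sg}}
\begin{proof}
(i) Put $X_j=B_j^TB_j+\eps I$ and $W=\sum_jC_j^TX_jC_j+\eps I$. For small $\eps>0$ we have $\|sW^{1/2}(sI-A_c)^{-1}\|_\infty<\sqrt Ng$. By the strict bounded real lemma there is $P>0$ such that
\begin{equation}\label{brl}
\mathcal B(x,w)=2x^TP(A_cx+w)+\frac{|A_cx+w|_W^2}{Ng^2}-|w|^2
\end{equation}
is negative definite. Choose
$$R_0=R_1=4NW,\qquad S_{12}=0,\qquad U_j=4NdX_j .$$
For the TOD test take $Q_j=2NU_j$ and $G_j=5N^2U_j$. Then \eqref{TODtest} holds, because $\frac{N+1}{N-1}(5N^2-2N)>4N^2$. For the RR test, $G_j=(N-1)^2U_j\le5N^2U_j$. In both cases
$$H\le\big[4N(\eta_m^2+d^2)+20N^3d^2\big]W\le21N^3\tau_M^2W\le\frac W{Ng^2}.$$
Let first $\omega=0$ and $S_0=S_1=0$. Then $v=A_cx+w$, where
$$w=-\sum_jF_j(x-x_1)-\sum_jF_j(x_1-x_2)+\sum_{j\ne i}B_je_j .$$
Denote
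$$\mathcal N=|x-x_1|_W^2+|x_1-x_2|_W^2+|x_2-x_3|_W^2+\sum_{j\ne i}|e_j|^2_{X_j}.$$
The Cauchy-Schwarz inequality gives $|w|^2\le3N\mathcal N$. Hence
$$\mathcal L_i=2x^TPv+|v|_H^2-4N\mathcal N\le\mathcal B(x,w)-N\mathcal N,$$
which is negative definite in $x,x_1,x_2,x_3,(e_j)_{j\ne i}$. This remains true for small $S_0=S_1>0$. The variable $\omega$ is then included by taking $b$ large enough.

(ii) Both tests imply $G_1\ge U_1$, so that $H\ge\tau_MC_1^TU_1C_1$. Extend $\mathcal L_2$ to a Hermitian form on complex vectors. Put $\omega=0$, $e_j=0$ for $j\ne1$, and
$$x=x_1=x_2=x_3=(\ii\xi I-A_c)^{-1}B_1e_1 .$$
Then $v=\ii\xi x$, and the terms with $P$, $S_0$, $S_1$ and with the differences of $x,x_1,x_2,x_3$ add up to zero. What remains yields $\tau_M|C_1v|_{U_1}\le|e_1|_{U_1}$. So the spectral radius of $\xi C_1(\ii\xi I-A_c)^{-1}B_1$ is at most $1/\tau_M$. This matrix has the same nonzero eigenvalues as $\xi(\ii\xi I-A_c)^{-1}F_1$.
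\end{proof}

\end{document}
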